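# Fitting Any $m$ Boolean Examples with Fewer than $m/2$ Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every labeling of every set of $m$ points of the Boolean cube is the sign of a polynomial with at most $(\frac12-c)m$ monomials. Here $c>0$ is an absolute constant, $m$ is sufficiently large, and the dimension is arbitrary. O'Donnell and Servedio conjectured the bound $m/2$ when the set is the whole cube. Our result settles their conjecture and extends it to all training sets, where we know of no earlier bound below the interpolation bound $m$. We obtain the same guarantee when the features form any orthonormal basis with uniformly small entries. Both results follow from one feature selection theorem, which assumes no randomness in the points, the features or the labels.

## 1 Introduction

A polynomial threshold function is a linear classifier whose features are monomials. Its size is the number of monomials it uses. For points in general position and random labels, a linear classifier can fit two examples per feature [6]. We show that, once the features may be selected, it can fit more than two examples per monomial *in the worst case*, over both the training set and the labels.

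**Threshold density basics.** The training data consist of $m$ distinct points $x_i\in\{-1,1\}^n$ with labels $y_i\in\{-1,1\}$. The features are the $2^n$ multilinear monomials. A polynomial $P$ *fits* the data if $y_iP(x_i)>0$ for all $i$. The *threshold density* of the data is the least number of monomials in such a polynomial. The feature matrix has rank $m$, so the density is at most $m$.

When $m=2^n$ the data form a Boolean function. Counting shows that almost all functions have density at least $0.11\cdot2^n$ (see [22]). O'Donnell and Servedio [18] conjectured that, for large $n$, every function has density at most $\frac12 2^n$.

**Our Contributions.** We prove that there is an absolute constant $c>0$ with the following properties.

- Every training set of sufficiently large size $m$, in any dimension, has threshold density at most $(\frac12-c)m$ (Theorem 3). The case $m=2^n$ gives the conjecture.
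- If the feature matrix is any $N\times N$ orthogonal matrix whose entries are smaller than an absolute constant, then $(\frac12-c)N$ features separate any given labeling (Theorem 2).

On a general training set the monomials are far from orthogonal, and many of them can be almost equal. We group them into blocks of bounded size, with little correlation between blocks, and sample each block from a determinantal distribution. An iteration then constructs the weights. This alone would reach two examples per feature. We pass that threshold by adding a few features that have unusually large correlation with the first correction made by the iteration. A greedy barrier method removes the remaining errors.

**Related Work.** On the whole cube, O'Donnell and Servedio [18] proved the bound $(1-1/O(n))2^n$. Oztop [19] improved it to $0.75\cdot2^n$, which is the best published worst-case bound we know (see also [20]). Amano [2] obtained $0.617\cdot2^n$ for almost all functions. Anthony [3] recently determined the typical threshold *degree*. None of these results gives a bound in terms of the size of an arbitrary training set.

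We use two devices that Paul, Magdon-Ismail and Drineas [21] applied to feature selection for linear classifiers: sampling and rescaling by leverage scores, and the barrier method of [4]. They preserve the margin using more features than the rank. We preserve separability using fewer than half the rank.

Our iteration is a form of orthogonal approximate message passing [14], and its nested covariances are as in Bolthausen [5]. Universality of such iterations is studied in [9, 23] for semirandom matrices and in [10] for deterministic ones. We prove the version that we need, since we must allow arbitrary labels and nonuniform variances.

## 2 Background

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_0$ for the number of nonzero entries of $w$. Products and powers of vectors are coordinatewise, and $z_+=\max(z,0)$. The matrix $I_S$ projects onto the coordinates in $S$. The letter $G$ denotes a standard normal variable.

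**Block Formalism:** Let $H$ be an $N\times N$ orthogonal matrix. Its rows $x$ are points and its columns $j$ are features. The columns are partitioned into blocks of size $k$. For a matrix $M$ indexed by features, $[M]$ is its block-diagonal part. Given $p\in(0,1)^N$, put
$$K=H^T\operatorname{diag}(p)H,\qquad K_0=[K],\qquad K_1=K-K_0,$$
$$B=K_0-K_0^2,\qquad R=[K-K^2].$$
One may think of $p_x$ as the number of features spent on row $x$. Since $[K_0K_1]=0$,
$$[K_1^2]=B-R\succeq0.\tag{1}$$

**Wick Products:** Let $\xi$ be a standard Gaussian vector. The Wick monomial $\xi_{i_1}\diamond\cdots\diamond\xi_{i_q}$ is $\prod_i\mathrm{He}_{q_i}(\xi_i)$, where $q_i$ is the multiplicity of $i$ and $\mathrm{He}$ denotes the monic Hermite polynomials. For a tensor $t$ with $q$ slots, let
$$\mathcal I(t)=\sum t_{i_1\dots i_q}\,\xi_{i_1}\diamond\cdots\diamond\xi_{i_q}.$$
The Wick product is the bilinear extension of $\mathcal I(t)\diamond\mathcal I(t')=\mathcal I(t\otimes t')$. For $P=\sum_i P_i\mathrm{He}_i$, put $P^\diamond(V)=\sum_iP_iV^{\diamond i}$. We use three standard facts [12].

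- **(W1)** $\mathbb E\prod_i\mathcal I(t_i)$ is the sum of the contractions of the $t_i$ over all pairings of their slots in which no pair lies within one $t_i$.
- **(W2)** For polynomials in independent families of linear forms in $\xi$, the Wick product is the ordinary product.
- **(W3)** If $V,V'$ are independent linear forms in $\xi$ whose variances sum to $1$, then $P^\diamond(V)=\mathbb E[P(V+V')\mid V]$.

## 3 Our main tools

We need a deterministic selection rule, a randomized selection rule, and a way to compute with the iterates.

**Greedy Selection with a Barrier.** The first lemma removes a small Euclidean error using few features. Estimates of this type are known for trigonometric sums [8]. Our proof uses the averaging argument of [4].

**Lemma 1.** *Let $v_1,\dots,v_N\in\mathbb R^m$ satisfy $\sum_jv_jv_j^T=I$. For every $e\in\mathbb R^m$ and integer $M\ge1$ there is $w$ with $\|w\|_0\le M$ and*
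$$\Big\|\sum_jw_jv_j-e\Big\|_\infty\le\frac{640\sqrt m\,\|e\|}{M}.$$

*Proof.* Assume $e\neq0$. Let $\eta=1/80$, $\ell=4\sqrt m$ and $b=\eta e/(2\|e\|)$. Starting from $z=0$, we make $M$ updates $z\leftarrow z+s-b$, where each $s$ is a multiple of one $v_j$. We maintain $\|z\|_\infty<\ell$ and
$$\Phi(z)=\sum_i\big((\ell+z_i)^{-2}+(\ell-z_i)^{-2}\big)\le1.$$
Initially $\Phi=1/8$. If $\Phi(z)\le1/2$, then $s=0$ maintains both conditions.

Otherwise put $y_i=1/(\ell-|z_i|)$ and $q_i=(\ell+z_i)^{-3}-(\ell-z_i)^{-3}$. We have $\frac12\le\|y\|\le1$, so $\|y^3\|\ge1/(8m)$. Since $|q_i|\ge y_i^3-\ell^{-3}$,
$$\|q\|\ge\|y^3\|-\frac1{64m}\ge\frac{\|y^3\|}2,\qquad\|y^2\|^2\le\|y^3\|\|y\|\le2\|q\|.$$
Summing over $j$ shows that some $v_j\ne0$ satisfies
$$2\langle q,v_j\rangle^2\ge\tfrac12\|q\|\,\|y^2v_j\|^2+\|q\|^2\|yv_j\|^2.$$
Let $s$ be the multiple of $v_j$ with $\langle q,s\rangle=\eta\|q\|$. Then $u=s-b$ satisfies
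$$\langle q,u\rangle\ge\tfrac12\eta\|q\|,\qquad\|yu\|_\infty\le2\eta,\qquad\|y^2u\|\le3\eta\sqrt{\|q\|}.$$
For $|t|\le0.1$ we have $(1+t)^{-2}\le1-2t+4t^2$. Hence
$$\Phi(z+u)-\Phi(z)\le-2\langle q,u\rangle+8\|y^2u\|^2\le(72\eta^2-\eta)\|q\|\le0.$$
At the end, $\|\sum s-Mb\|_\infty<\ell$. Multiply by $160\|e\|/M$. ∎

**Determinantal Sampling.** The next distribution is the determinantal process with marginal kernel $M$ [13]. The identities are forms of the known inverse-moment formulas for such sampling [7, 16].

**Lemma 2.** *Let $M$ be a symmetric $k\times k$ matrix with spectrum in $[\alpha,1-\alpha]$, where $\alpha>0$. There is a random set $S$ with $\mathbb E|S|=\operatorname{tr}M$ such that $T=(M-I_{S^c})^{-1}$ satisfies*
$$\|T\|\le1/\alpha,\qquad\mathbb ET=0,\qquad\mathbb E\,T(M-M^2)T=I,\qquad I+(I-M)T=I_ST.$$

*Proof.* The matrix $M-I_{S^c}$ is within $\frac12-\alpha$ of a diagonal matrix with entries $\pm\frac12$. This gives the norm bound.

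Put $\Pr(S)=(-1)^{|S^c|}\det(M-I_{S^c})$. This expression is positive at $I/2$ and does not vanish on the segment from $I/2$ to $M$. It is the determinant of the matrix that takes its rows in $S$ from $M$ and its other rows from $I-M$. By multilinearity, $\sum_S\Pr(S)=1$ for every square matrix $M$, and $\Pr(j\in S)=M_{jj}$. Differentiating the first identity in $M$ gives $\mathbb ET=0$.

Finally, $MT=I+I_{S^c}T$. This gives the last identity, and also $T(M-M^2)T=I+T-MT-TM$. Take expectations. ∎

**A Gaussian Model.** Here and in Section 4.3, a parameter $\delta$ tends to $0$, and all estimates are uniform in $N$. For $N\times N$ matrices, $M\approx M'$ means $\|M-M'\|_F=o(\sqrt N)$. This relation survives taking $[\cdot]$ and multiplying by matrices of norm $O(1)$. It implies $\sum_i|M_{ii}-M'_{ii}|=o(N)$.

A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. A random vector in $\mathbb R^N$ is *diffuse* if it is a sum of $O(1)$ vectors $(\mathcal I(t_x))_x$, each with $1\le q=O(1)$ slots, such that:

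- every flattening of the whole tensor $(t_x)_x$, which has $q+1$ indices, has norm $O(1)$;
- every flattening of each $t_x$ has norm $O(\delta)$. This condition is vacuous for $q=1$.

A *product vector* is a sum of $O(1)$ vectors $(c_xV^1_x\diamond\cdots\diamond V^l_x)_x$, where $2\le l=O(1)$, the $c_x=O(1)$ are deterministic, and the $V^i$ are diffuse.

Given $O(1)$ diffuse vectors, their *Gaussian model* is the centered jointly Gaussian family with the same covariances. Product vectors are modeled by the same Wick formulas in this family. The next lemma is related to the contraction criterion of [17] and the graph-sum bounds of [15].

**Lemma 3.**

*(a) If $P$ is a product vector, $\|M\|=O(1)$, and the entries of $M$ are $O(\delta)$, then $MP$ is diffuse.*

*(b) Take $O(1)$ coordinates of diffuse and product vectors. Their joint moments of any fixed order are $O(1)$ and agree with the model up to $O(\delta)$. As $\delta\to0$, they have the same subsequential limits in law as in the model.*

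*(c) For product vectors $P,P'$, the matrix $\operatorname{Cov}(P,P')$ agrees with its value in the model in the sense of $\approx$.*

*Proof.* By linearity, consider one term $s_x=t_x^1\otimes\cdots\otimes t_x^l$. Split its slots into left and right slots. Then $t^i_x$ becomes a matrix $A_x^i$ of norm $O(1)$, and $s_x$ becomes their Kronecker product.

If factor $i$ has a left slot, then $\|\sum_xA^i_x(A^i_x)^T\|=O(1)$. If it has a right slot, then $\|\sum_x(A^i_x)^TA^i_x\|=O(1)$. Bounding the other factors by their norms shows that all flattenings of $(s_x)_x$ have norm $O(1)$.

Suppose both groups of slots are nonempty. As $l\ge2$, some factor $i$ has a left slot while a different factor has a right slot. Write the Kronecker product as $E_xF_x$, where $E_x=A^i_x\otimes I$ and $F_x$ contains the other factors. By Cauchy–Schwarz,
$$\Big\|\sum_xz_xE_xF_x\Big\|\le\|z\|_\infty\Big\|\sum_xE_xE_x^T\Big\|^{1/2}\Big\|\sum_xF_x^TF_x\Big\|^{1/2}=O(\|z\|_\infty).\tag{2}$$
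Taking $z$ to be a row of $M$ proves (a).

For (b), expand a moment by (W1). Each pairing defines a graph on the diffuse factors. Contract the factors one at a time. Each step multiplies the Frobenius norm of the running tensor by at most the norm of the new factor, viewed as a map from its slots paired with earlier factors to its other slots. This norm is $O(1)$.

If a component has at least three vertices, choose the order so that some factor has both an earlier and a later neighbor. That factor contributes $O(\delta)$. The pairings whose components all have two vertices sum to the moment in the model.

By the method of moments, the diffuse coordinates are asymptotically jointly Gaussian. In the model, a product coordinate equals an ordinary polynomial in its factors. By the moment comparison, the true coordinate is within $o(1)$ of the same polynomial in $L^2$. This proves (b).

For (c), the number $\sum_{x'}z_{x'}\operatorname{Cov}(P_x,P'_{x'})$ is a sum of $O(1)$ terms. Each pairs a rank-one matrix $t^1_x\otimes(t^2_x\otimes\cdots)$ with a flattening covered by (2). So every row of $\operatorname{Cov}(P,P')$ has $\ell_1$ norm $O(1)$. The same holds in the model, whose Gaussian vectors have bounded covariance and are therefore diffuse with $q=1$. The two matrices differ entrywise by $O(\delta)$. Their squared Frobenius distance is thus $O(\delta N)$. ∎

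## 4 Theoretical Analysis

Both of our results follow from Theorem 1. We first derive them, and then prove Theorem 1 in Section 4.3.

**Theorem 1.** *There are absolute constants $p_*\in[\frac25,\frac12)$, $\beta>0$ and $\epsilon_0>0$, with $(1+3\beta)p_*<\frac12$, such that for every $k\ge1$ and $\alpha\in(0,\frac12)$ some $\delta=\delta(k,\alpha)>0$ has the following property.*

*In the block formalism, let $p\in[\alpha,1-\alpha]^N$. Let $X,X_0$ be disjoint sets of rows with $|X|\ge\max(\alpha N,|X_0|)$. Suppose that*

1. *all entries of $H$ and $K_1$ are at most $\delta$ in absolute value;*
2. *$p_*\le p_x\le\frac45$ for $x\in X$;*
3. *$R\succeq B/5$;*
4. *$[H^T\operatorname{diag}((1-p)^2\mathbf 1_{X_0})H]\preceq\epsilon_0R$.*

*Then for every $y\in\{-1,1\}^X$ there is $w$ with*
$$\|w\|_0\le(1+3\beta)\sum_xp_x,\qquad y_x(Hw)_x\ge1\ \text{ on }X,\qquad|(Hw)_x|\le1\ \text{ on }X_0.$$

### 4.1 Fewer than half of the features suffice in any delocalized basis

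**Theorem 2.** *There are absolute constants $c,\delta>0$ such that the following holds. If $H$ is an $N\times N$ orthogonal matrix with $|H_{xj}|\le\delta$, then every $y\in\{-1,1\}^N$ is the sign vector of some $Hw$ with $\|w\|_0\le(\frac12-c)N$.*

*Proof.* Apply Theorem 1 with $k=1$, $\alpha=\frac25$ and $p_x=p_*$. Let $X$ contain all rows and let $X_0$ be empty. Then $K_1=0$ and $R=B$. ∎

Theorem 2 covers all large Hadamard and discrete cosine matrices. It also covers the Fourier basis of any fixed bias on a large cube, since positive row scalings do not affect signs. Some bound on the entries is necessary, because $H=I$ requires all $N$ features.

### 4.2 Fewer than $m/2$ monomials suffice on any training set

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ such that, for all $n$ and all $m\ge m_0$, every labeling of $m$ distinct points of $\{-1,1\}^n$ is fitted by a polynomial with at most $(\frac12-c)m$ monomials.*

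*Proof.* Let $\epsilon>0$ be a small absolute constant and let $\alpha=\epsilon^3$. Identify the cube with $\mathbb F_2^n$, so that monomials are characters.

*Hashing.* Choose $N=2^{n'}$ with $m/\epsilon^2\le N<2m/\epsilon^2$. Under a random linear map to $\mathbb F_2^{n'}$, each training point collides with another with probability at most $\epsilon^2$. Fix a map with at most $\epsilon^2m$ colliding points. Let $X_1$ be the image of the other training points. Let $H$ be the normalized character table of $\mathbb F_2^{n'}$. Its columns pull back to multiples of monomials.

*Choosing the blocks.* We use Green's regularity argument [11], iterated as in [1]. A subgroup $W$ of characters partitions $\mathbb F_2^{n'}$ into *cells*, the cosets of $W^\perp$. Let $a_W(x)$ be the density of $X_1$ in the cell of $x$. Call $W$ *$\delta$-regular* if the average over cells of
$$\max_\chi\big|\mathbb E_{x\in\text{cell}}(\mathbf 1_{X_1}(x)-a_W(x))\chi(x)\big|$$
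is at most $\delta$.

If $W$ is not $\delta$-regular, adjoin one maximizing character for each cell. This raises $\mathbb Ea_W^2\in[0,1]$ by at least $\delta^2$. Hence $W$ lies in a $\delta$-regular subgroup whose size is bounded in terms of $|W|$ and $\delta$.

Starting from the trivial subgroup, build a chain in which $W_{i+1}\supseteq W_i$ is $\delta(|W_i|,\alpha)$-regular. The quantities $\mathbb E(a_{W_{i+1}}-a_{W_i})^2$ sum to at most $1$. Within a bounded number of steps we therefore find consecutive subgroups $W\subseteq W'$ for which $a=a_W$ and $a'=a_{W'}$ satisfy
$$\mathbb E(a'-a)^2\le\alpha^2\epsilon^4.$$
The blocks are the cosets of $W$. Their size $k=|W|$ is bounded in terms of $\epsilon$. From now on, cells are those of $W$.

*Choosing $p$.* Call a row *bad* if it is the image of a colliding point, or if it belongs to $X_1$ and has $|a'-a|>\alpha$. There are at most $3\epsilon^2m$ bad rows. Let $b(x)$ be their density in the cell of $x$.

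*Discard* the cells with $b>\epsilon/4$. They contain at most $12\epsilon m$ rows. On these cells put $p=1-\alpha$. Elsewhere put
$$p=2\alpha+b/\epsilon+p_*\Big(a+\mathbf 1_{\{|a'-a|\le\alpha\}}(\mathbf 1_{X_1}-a')\Big).$$
Let $X$ consist of the rows of $X_1$ that are neither bad nor discarded. Let $X_0$ consist of all other images of training points. At most $15\epsilon m$ training points map outside $X$, so $|X|\ge\max(\alpha N,|X_0|)$.

*Checking the hypotheses.* Outside the discarded cells, $\alpha+b/\epsilon\le p\le\frac45$. Also $p\ge p_*$ on $X$. This gives hypothesis 2.

The nonzero entries of $K_1$ are Fourier coefficients of $p$ outside $W$. Up to a function constant on cells, $p$ is $\mathbf 1_{X_1}-a'$ times a function that is bounded by $1$ and constant on the cosets of $W'^\perp$. By regularity of $W'$, these coefficients are at most $\delta(k,\alpha)$. The entries of $H$ are $\pm N^{-1/2}$, so hypothesis 1 holds for large $m$.

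For any function $F$ with cell averages $\bar F$,
$$[H^T\operatorname{diag}(F)H]=H^T\operatorname{diag}(\bar F)H.$$
Thus hypotheses 3 and 4 can be checked cell by cell. On a discarded cell, $p=1-\alpha$ is constant and $(1-p)^2\le2\alpha\,p(1-p)$. On any other cell, $p(1-p)\ge p/5$ and $X_0$ contains only bad rows. Hence
$$\overline{p(1-p)}\ge\bar p(1-\bar p)/5,\qquad\overline{(1-p)^2\mathbf 1_{X_0}}\le b\le5\epsilon\,\overline{p(1-p)}.$$
Both hypotheses hold when $5\epsilon\le\epsilon_0$.

*Counting the monomials.* The function $\mathbf 1_{X_1}-a'$ sums to zero on each coset of $W'^\perp$. Therefore
$$\sum_xp_x\le2\alpha N+3\epsilon m+p_*m+12\epsilon m\le(p_*+19\epsilon)m.$$
Theorem 1 gives a polynomial $P$ with at most $(1+3\beta)(p_*+19\epsilon)m$ monomials. It has $y_iP(x_i)\ge1$ except at $15\epsilon m$ or fewer training points, where $|P(x_i)|\le1$.

Set $e_i=2y_i$ at those points and $e_i=0$ elsewhere. The original $2^n$ monomials, restricted to the training set and scaled by $2^{-n/2}$, satisfy the hypothesis of Lemma 1. So $O(\sqrt\epsilon\,m)$ monomials approximate $e$ with uniform error less than $1$. Adding this approximation to $P$ fits every example.

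The total number of monomials is $((1+3\beta)p_*+O(\sqrt\epsilon))m$. Take $\epsilon$ small enough. ∎

### 4.3 Proof of Theorem 1

Changing the signs of rows does not affect the hypotheses, so assume that all labels are $1$. Write $\nu=|X|$ and $\kappa_x=p_x(1-p_x)$. Note that $\operatorname{tr}K=\sum_xp_x\ge2\nu/5$ and $\nu\ge\alpha N\ge\alpha\delta^{-2}$.

**The constants.** For a large number $z_0$, put
$$\psi(z)=z\mathbf 1_{\{|z|>z_0\}},\qquad\gamma=\mathbb E\psi(G)^2,\qquad\beta=\Pr(|G|>z_0),\qquad\Delta=10^{-8}\gamma.$$
For small $\mu>0$, put $d=\Pr(G>-\mu)$ and
$$p_*=\frac34-\frac d2,\quad\rho=\frac{1-p_*}{p_*},\quad A_0=\frac{\mathbb E(G+\mu)_+}{d},\quad\phi(z)=\frac{(z+\mu)_+}{d}-z-A_0.$$
Expectations of $\phi$ are taken at $G$. The function $\phi$ is orthogonal to $1$ and $z$, and
$$z+A_0+\phi(z)\ge0.\tag{3}$$
Since $p_*>1-d$, we have $\vartheta:=\rho\,\mathbb E\phi'^2=\rho(1-d)/d<1$.

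At $\mu=0$ we have $\rho=1$, $A_0^2=2/\pi$, $\mathbb E\phi^2=1-2/\pi$ and $\frac12(\mathbb E\phi\,\mathrm{He}_2)^2=1/\pi$. These quantities are smooth in $\mu$. So we can take $\mu=c_0\Delta$, with $c_0>0$ independent of $z_0$, such that $p_*\ge\frac25$, $A_0\le0.9$, and
$$\rho(A_0^2+\mathbb E\phi^2)\le1+\Delta,\qquad\rho(\tfrac14+\mathbb E\phi^2)\le0.7,\qquad\tfrac12(\mathbb E\phi\,\mathrm{He}_2)^2\ge\tfrac14.\tag{4}$$
Now $\frac12-p_*\ge\mu/10\ge10^{-9}c_0z_0^2\beta$. Fix $z_0$ so large that $(1+3\beta)p_*<\frac12$. Hypothesis 2 gives
$$\kappa_x/4\le(1-p_x)^2\le\rho\kappa_x\qquad(x\in X).\tag{5}$$

We will next fix a large absolute constant $Q$ and a small absolute constant $\epsilon_0$. We will then fix large integers $L,D$ depending on $k,\alpha$, and finally let $\delta\to0$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on all the earlier choices. The letter $C$ denotes absolute constants that do not depend on $\epsilon_0$.

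**The samplers.** Take independent standard Gaussians $\omega_b$, one for each block, and $\omega'_j$, one for each feature.

In each block of $K_0$, generate the random set of Lemma 2 as a step function of $|\omega_b|$. Let $S$ be the union of these sets, and let $T$ be the resulting block-diagonal matrix. By thresholding $|\omega_j'|$, generate $\zeta_j\in\{0,1\}$ with mean $K_{jj}$. Put $\Theta=\operatorname{diag}(\zeta_j/K_{jj}-1)$.

Let $\tilde T,\tilde\Theta,\tilde\phi,\tilde\psi$ be the Hermite expansions truncated at degree $D$. Step functions with a bounded number of steps and bounded values form a compact subset of Gaussian $L^2$. Thus the truncation errors tend to zero as $D\to\infty$, at a rate depending only on $k,\alpha$.

The entries of $\tilde T$ and $\tilde\Theta$ are even and centered, so they contain only Hermite degrees at least $2$. By Lemma 2 and Bessel's inequality, for large $D$,
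$$I/2\preceq\mathbb E\,\tilde TB\tilde T\preceq I,\qquad K_{jj}\,\mathbb E\tilde\Theta_{jj}^2\le1.\tag{6}$$
If $\tilde\phi=\sum_i\phi_i\mathrm{He}_i$, put $\Psi(z)=\sum_ii!\,\phi_i^2z^i$. Then
$$\Psi(1)\le\mathbb E\phi^2,\qquad\rho\Psi'(1)\le\vartheta,\qquad\Psi(z)\ge z^2/4\quad(z\ge0).\tag{7}$$

Let $s_0^2=10^{-7}\alpha$. Fix a continuous function $\lambda:[0,\infty)\to[0,\frac12]$ that is $0$ below $s_0/2$ and $\frac12$ above $s_0$.

> **Algorithm 1: Construction of the iterates**
>
> **Input:** $A\in[0,1]$, and scales $\sigma_x\ge1$ for $x\in X$.
>
> 1. Put $f_x=(1-p_x)\sigma_xA$ on $X$ and $f_x=0$ elsewhere. Let $a=H^Tf$. Obtain $\bar a$ by clipping the entries of $a$ to $[-Q,Q]$.
> 2. Put $Y^0=0$ and $Y^1=\tilde T\bar a$.
> 3. Given $Y^t$, put $Z^t=HY^t$. Let $F^t_x=(1-p_x)\sigma_x\tilde\phi^\diamond(Z^t_x/\sigma_x)$ on $X$ and $F^t_x=0$ elsewhere. Put
> $$h^t=\bar a+H^TF^t-K_1Y^t.$$
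> 4. Put $g=h^1-\bar a$, $s_j^2=\mathbb Eg_j^2$, $\lambda_j=\lambda(s_j)$ and $r_j=\lambda_js_j\tilde\psi^\diamond(g_j/s_j)$. Here $r_j=0$ if $\lambda_j=0$.
> 5. For $t=1,\dots,L$, put
> $$Y^{t+1}=\tilde T\diamond\big(h^t-r-K_0(\tilde\Theta\diamond r)\big)+\tilde\Theta\diamond r.$$

**The covariances.** By induction and Lemma 3(a), $Y^t$ and $F^t$ are product vectors, while $Z^t$ and $h^t-\bar a$ are diffuse. Here a sum over a block is written as a sum over its $k$ cyclic shifts, and permuting coordinates preserves diffuseness. The bounds are uniform in $A$ and $\sigma$, because $\bar a$ is bounded and the coefficients of $F^t$ involve only the powers $\sigma_x^{1-i}\le1$.

The vectors $Z^t$ and $h^t-\bar a$ contain only Wick degrees at least $2$. They are therefore uncorrelated with $\omega$ and $\omega'$. In the Gaussian model, the variables $\omega_b,\omega_j'$ are thus independent of each other and of all the $Z^t,h^t$. By (W2) and (W3), steps 4 and 5 involve only ordinary polynomials and products in the model.

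Write $\Sigma^t=\operatorname{Cov}(Y^t)$ and $v_x^t=\mathbb E(Z_x^t)^2$. In the model, given all the $Z^t,h^t$, the blocks of the $Y^t$ are centered and different blocks are independent. So Lemma 3(c) gives, for all $s,t$,
$$\operatorname{Cov}(Y^t,Y^s)\approx[\operatorname{Cov}(Y^t,Y^s)],\qquad\operatorname{Cov}(F^t,Y^s)\approx0.\tag{8}$$
It also shows that $\operatorname{Cov}(F^t,F^s)$ agrees, in the sense of $\approx$, with the matrix supported on $X\times X$ whose entries are
$$(1-p_x)(1-p_{x'})\,\sigma_x\sigma_{x'}\,\Psi\!\left(\frac{\mathbb EZ^t_xZ^s_{x'}}{\sigma_x\sigma_{x'}}\right).\tag{9}$$

We claim that, for each $V\in\{Y,Z,F,h\}$,
$$\operatorname{Cov}(V^t-V^s,V^s)\approx0\qquad(s\le t).\tag{10}$$
We use induction on $s$. The case $s=0$ is trivial. For fixed $s$, the claim for $Y$ gives the claim for $Z$ by linearity, for $F$ by (9), and for $h$ by (8). It remains to prove the claim for $Y$ at $s+1$, and we may work in the model.

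- If $s=0$, then $Y^1$ is a function of $\omega$, and $Y^{t+1}-Y^1$ has mean zero given $\omega$.
- If $s\ge1$, then $Y^{t+1}-Y^{s+1}=\tilde T(h^t-h^s)$. Its covariance with $Y^{s+1}$ is $\mathbb E\,\tilde T[\operatorname{Cov}(h^t-h^s,h^s-r)]\tilde T$. Gaussian regression gives
$$\operatorname{Cov}(h^t-h^s,r_j)=\lambda_j\gamma\operatorname{Cov}(h^t-h^s,h^1_j).$$
The covariance is therefore $\approx0$, by the claims for $h$ at $s$ and at $1$.

This proves (10). In particular, $\Sigma^t-\Sigma^s\approx\operatorname{Cov}(Y^t-Y^s)\succeq0$. From (1) and (8) we also obtain
$$\operatorname{tr}(\Sigma^tR)=\sum_x\kappa_xv_x^t+o(N),\tag{11}$$
$$\mathbb E\|h^t\|^2=\|\bar a\|^2+\mathbb E\|F^t\|^2+\operatorname{tr}(\Sigma^t(B-R))+o(N).\tag{12}$$

**Choosing the input.** The variances $v_x^L$ are continuous in $(A,\sigma)$ and bounded by a constant $M_0$ that does not depend on $(A,\sigma)$. Put $\mathcal E=\sum_{x\in X}\kappa_x\sigma_x^2$. Brouwer's theorem on $[0,1]\times[1,1+M_0]^X$ gives an input satisfying
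$$\sigma_x^2=1+v_x^L,\qquad A=\min\{1,(A+\nu/\Delta-\mathcal E)_+\}.$$
If $A=0$, all iterates vanish and $\mathcal E\le\nu/4$, which contradicts the second equation. Hence
$$\mathcal E\le\nu/\Delta,\quad\text{with equality unless }A=1.\tag{13}$$

Fix this input. By (10), all but $o(N)$ rows of $X$ satisfy $v^t_x\le\sigma_x^2$ for every $t\le L$. The other rows contribute $o(N)$ to the sums below, since all coordinate moments are $O(1)$. Thus (5), (7) and (9) give
$$\|a\|^2+\mathbb E\|F^t\|^2\le\rho(A^2+\mathbb E\phi^2)\mathcal E+o(N).\tag{14}$$

**The energy inequality.** Let $t\ge1$. In the model, (6), independence and $B+K_0^2=K_0$ give
$$\begin{aligned}\mathbb E\,(Y^{t+1})^TBY^{t+1}&\le\mathbb E\|h^t-r\|^2+\mathbb E\,(\tilde\Theta r)^TK_0(\tilde\Theta r)\\&\le\mathbb E\|h^t-r\|^2+\mathbb E\|r\|^2.\end{aligned}$$
We have $\mathbb E\|r\|^2\le\gamma\sum_j\lambda_j^2s_j^2$. By (10), $\mathbb E\langle h^t,r\rangle=\gamma\sum_j\lambda_js_j^2+o(N)$. Therefore
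$$\operatorname{tr}(\Sigma^{t+1}B)\le\mathbb E\|h^t\|^2-\Gamma+o(N),\qquad\Gamma=\frac\gamma2\sum_{j:\,s_j\ge s_0}s_j^2.$$
The term $\Gamma$ is the gain from the second sampler.

Take $t=L-1$ and insert (12). By (1) and (10), we may replace $\Sigma^{L-1}$ by $\Sigma^L$ on the right. Using (11), we get
$$\sum_x\kappa_xv_x^L\le\|\bar a\|^2+\mathbb E\|F^{L-1}\|^2-\Gamma+o(N).\tag{15}$$
Together with (10)–(14) and hypothesis 3, this yields
$$\|a\|^2,\quad\operatorname{tr}(\Sigma^tB),\quad\mathbb E\|h^t\|^2\ \le\ C\nu\qquad(t\le L).\tag{16}$$

**The margin is positive.** We show that
$$A\ge A_0+\Delta.\tag{17}$$
This is clear if $A=1$. Otherwise $\mathcal E=\nu/\Delta$, and $\sum_{x\in X}\kappa_xv^L_x\ge(1-\Delta)\mathcal E$. Put
$$\Lambda=\|a\|^2-\|\bar a\|^2+\sum_{x\notin X}\kappa_xv_x^1\ge0,\qquad J=\sum_{x\in X}\kappa_xv_x^1.$$
By (10), (14) and (15),
$$(1-\Delta)\mathcal E\le\rho(A^2+\mathbb E\phi^2)\mathcal E-\Lambda-\Gamma+o(N).\tag{18}$$
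The middle inequality of (4) now forces $A\ge\frac12$.

The matrix $\Sigma^1$ is exactly block diagonal. So hypothesis 3 and (6) give $\sum_x\kappa_xv_x^1\ge\|\bar a\|^2/10$. By (5),
$$J+\Lambda\ge\|a\|^2/10\ge A^2\mathcal E/40\ge\mathcal E/160.$$
Thus either $\Lambda\ge\mathcal E/320$ or $J\ge\mathcal E/320$. In the second case, (12), (9), (7), (5) and Cauchy–Schwarz give
$$\sum_js_j^2\ge\mathbb E\|F^1\|^2-o(N)\ge\frac1{16}\sum_{x\in X}\frac{\kappa_x(v_x^1)^2}{\sigma_x^2}-o(N)\ge\frac{J^2}{16\mathcal E}-o(N).$$
The right side is at least $6\cdot10^{-7}\mathcal E$ for small $\delta$. The terms with $s_j<s_0$ contribute at most $Ns_0^2\le10^{-7}\mathcal E$.

In either case, $\Lambda+\Gamma\ge10\Delta\mathcal E$. Substituting in (18) and using (4), we obtain $\rho(A^2-A_0^2)\ge7\Delta$ for small $\delta$. Since $\rho\le\frac32$ and $A+A_0\le2$, this proves (17).

**The iteration converges.** Let $\Xi^t=\operatorname{Cov}(Y^{t+1}-Y^t)$ and $2\le t\le L$. By (9), (10), (5) and (7),
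$$\begin{aligned}\mathbb E\|F^t-F^{t-1}\|^2&=\sum_{x\in X}(1-p_x)^2\sigma_x^2\Big(\Psi(v_x^t/\sigma_x^2)-\Psi(v_x^{t-1}/\sigma_x^2)\Big)+o(N)\\&\le\vartheta\operatorname{tr}(\Xi^{t-1}R)+o(N).\end{aligned}$$
Also $Y^{t+1}-Y^t=\tilde T\diamond(h^t-h^{t-1})$. Hence (6), (8), (1) and hypothesis 3 give
$$\begin{aligned}\operatorname{tr}(\Xi^tB)&\le\operatorname{tr}\big(\Xi^{t-1}(\vartheta R+B-R)\big)+o(N)\\&\le\Big(1-\frac{1-\vartheta}5\Big)\operatorname{tr}(\Xi^{t-1}B)+o(N).\end{aligned}$$
We have $\operatorname{tr}(\Xi^1B)\le C\nu$ by (16), and $B\succeq\alpha I/2$. So we can choose $L$, depending only on $\alpha$ and $\epsilon_0$, such that for small $\delta$
$$\mathbb E\|Y^{L+1}-Y^L\|^2\le\epsilon_0\nu.\tag{19}$$

**The weights are sparse.** Repeat the last step with the untruncated functions and ordinary products:
$$\hat r_j=\lambda_js_j\psi(g_j/s_j),\qquad\hat z=h^L-\hat r-K_0\Theta\hat r,\qquad\hat Y=T\hat z+\Theta\hat r.$$
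By the last identity of Lemma 2,
$$w:=a-\bar a+h^L+(I-K_0)\hat Y=(a-\bar a)+I_ST\hat z+(I+\Theta)\hat r.$$

The new functions are piecewise polynomial with bounded coefficients. Their jumps occur only in the variables $\omega_b,\omega'_j,g_j/s_j$, which are standard normal in the model. By Lemma 3(b) and a subsequence argument, we may compute the expectations below in the model, with a uniform error $o(1)$ per coordinate.

The vector $a-\bar a$ has at most $\|a\|^2/Q^2\le C\nu/Q^2$ nonzero entries. Next, $\mathbb E|S|=\operatorname{tr}K$. The last term of $w$ is nonzero at $j$ only if $\lambda_j>0$, $\zeta_j=1$ and $|g_j|>z_0s_j$. This has probability at most $\beta K_{jj}+o(1)$. For a large absolute $Q$, therefore,
$$\mathbb E\|w\|_0\le(1+2\beta)\operatorname{tr}K.\tag{20}$$

By independence in the model,
$$\mathbb E\|\hat Y-Y^{L+1}\|^2\le\eta_D\big(\mathbb E\|h^L\|^2+\mathbb E\|g\|^2\big)+o(N),$$
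where $\eta_D\to0$ as $D\to\infty$, at a rate depending only on $k,\alpha$. By (16), this is at most $\epsilon_0\nu$ for large $D$ and small $\delta$.

**The weights fit the labels.** Put $u=f+F^L+(1-p)Z^L$. The definitions give the exact identity
$$Hw=u+H(I-K_0)(\hat Y-Y^L).$$
By (19) and the preceding estimate, $\mathbb E\|Hw-u\|^2\le4\epsilon_0\nu$.

On $X_0$ we have $u=(1-p)Z^L$. By (8), hypothesis 4 and (16),
$$\mathbb E\sum_{x\in X_0}u_x^2\le\epsilon_0\operatorname{tr}(\Sigma^LR)+o(N)\le C\epsilon_0\nu.$$

For $x\in X$ we have $v_x^L\le\sigma_x^2$. In the model, add an independent Gaussian to $Z^L_x/\sigma_x$ to obtain a standard normal $G$. By (W3),
$$u_x=(1-p_x)\sigma_x\,\mathbb E[G+A+\tilde\phi(G)\mid Z_x^L].$$
With $\phi$ in place of $\tilde\phi$, this is at least $\Delta/5$, by (3) and (17). Moreover $\sum_{x\in X}\sigma_x^2\le C\nu$ by (13). Hence, for large $D$,
$$\mathbb E\sum_{x\in X}(\Delta/5-u_x)_+^2\le C\nu\,\mathbb E(\phi-\tilde\phi)^2+o(N)\le\epsilon_0\nu.$$

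Define $e_x=(\Delta/5-(Hw)_x)_+$ on $X$ and $e_x=-(Hw)_x$ on $X_0$. We have shown that $\mathbb E\|e\|^2\le C\epsilon_0\nu$.

Apply Lemma 1 to the columns of $H$ restricted to these at most $2\nu$ rows. It approximates $e$ uniformly within $\Delta/10$, using at most $1+6400\sqrt{2\nu}\,\|e\|/\Delta$ features. The expectation of this number is at most $1+C\sqrt{\epsilon_0}\,\nu$. For a small absolute $\epsilon_0$, this is at most $\beta\operatorname{tr}K$.

Add this correction to $w$ and multiply by $10/\Delta$. In every outcome, the resulting values are at least $1$ on $X$ and at most $1$ in absolute value on $X_0$. By (20), some outcome uses at most $(1+3\beta)\operatorname{tr}K$ features. ∎

## 5 Conclusions

Every sufficiently large Boolean training set can be fitted with more than two examples per monomial. The same is true of every orthonormal feature basis with small entries. The conjecture of O'Donnell and Servedio is the case in which these two settings meet.

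Our constant $c$ is extremely small, and the regularity argument makes $m_0$ very large. The optimal constant in Theorem 3 lies between $0.11$ and $\frac12-c$, and we do not know whether the whole cube is the hardest training set. It also remains open whether the result holds for every family with $\sum_jv_jv_j^T=I$ and $\|v_j\|_\infty\le\delta\|v_j\|$. Our proof would need a replacement for the block structure in that setting.

## References

[1] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20, 2000.

[2] K. Amano. New upper bounds on the average PTF density of Boolean functions. *ISAAC*, 2010.

[3] M. Anthony. Almost every Boolean function has central threshold degree. arXiv:2610.15057, 2026.

[4] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.

[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

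[6] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

[7] M. Dereziński and M. Warmuth. Unbiased estimates for linear regression via volume sampling. *NIPS*, 2017.

[8] R. DeVore and V. Temlyakov. Nonlinear approximation by trigonometric sums. *Journal of Fourier Analysis and Applications*, 2, 1995.

[9] R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. *Annals of Probability*, 51, 2023.

[10] N. Gorini, C. Jones, D. Kunisky and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

[11] B. Green. A Szemerédi-type regularity lemma in abelian groups, with applications. *Geometric and Functional Analysis*, 15, 2005.

[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

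[13] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5, 2012.

[14] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 5, 2017.

[15] J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262, 2012.

[16] M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[17] D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 33, 2005.

[18] R. O'Donnell and R. Servedio. Extremal properties of polynomial threshold functions. *Journal of Computer and System Sciences*, 74, 2008. Preliminary version in *CCC*, 2003.

[19] E. Oztop. An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$. *Neural Computation*, 18, 2006.

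[20] E. Oztop and M. Asada. Combined weight and density bounds on the polynomial threshold function representation of Boolean functions. *Discrete Mathematics*, 345, 2022.

[21] S. Paul, M. Magdon-Ismail and P. Drineas. Feature selection for linear SVM with provable guarantees. arXiv:1406.0167, 2014.

[22] M. Saks. Slicing the hypercube. In *Surveys in Combinatorics*, 1993.

[23] T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Annals of Applied Probability*, 34, 2024.
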